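\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{natbib,parskip,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\sdim}{\mathsf{SLdim}}
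\newcommand{\SSOA}{\mathsf{SSOA}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The Strategic Littlestone Dimension as a Regret Exponent:\\ Tight Bounds on Agnostic Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online binary classification of agents who move along the edges of a manipulation graph in order to be accepted, when the learner sees only the manipulated features. If some hypothesis is perfect, the optimal deterministic mistake bound is the Strategic Littlestone Dimension $s$. We determine what this dimension guarantees when the best hypothesis makes $\OPT$ mistakes. We give a randomized learner whose expected number of mistakes is
\[
\OPT+s+O\big(s^5\,\OPT^{s/(s+1)}\log(\OPT+2)\big),
\]
with no dependence on the time horizon, the degrees of the graph, or the size of the class. Thus every instance that is deterministically learnable in the realizable setting can be learned with $(1+o(1))\,\OPT$ mistakes. We show that the exponent $s/(s+1)$ is optimal for every $s$. In particular, the classical $\sqrt{\OPT}$ regret is unattainable already in dimension two on graphs of out-degree three. Finally, when the manipulation graph is unknown and $s$ denotes the realizable mistake bound, we show that the optimal exponent is $(s+1)/(s+2)$.
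\end{abstract}

\section{Introduction}

People who are evaluated by a classifier often change how they appear to it. A borrower may open new accounts before applying for a loan, and an applicant may choose whichever test is easiest to pass. Strategic classification \citep{BS11,HMPW16} asks how to learn accurate decision rules despite such responses. In its online form, a learner publishes a classifier in each round, an agent moves to a positively labeled neighbor in a \emph{manipulation graph} if she can, and the learner sees the reported features and the true label.

The realizable case is well understood for deterministic learners. \citet{AYZ24} introduced the Strategic Littlestone Dimension $\sdim(\cH,G)$ of a class $\cH$ and a graph $G$, and proved that it equals the optimal mistake bound. In applications, however, no hypothesis is perfect. One would like the learner to make about as many mistakes as the best hypothesis, however long the interaction lasts.

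Without manipulation, the same dimension answers both questions. A class of Littlestone dimension $d$ can be learned with $d$ mistakes if it contains a perfect hypothesis \citep{Lit88}. If its best hypothesis errs $\OPT$ times, it can be learned with $\OPT+\Theta(\sqrt{d\cdot\OPT}+d)$ expected mistakes \citep{FHMM23}.

The known strategic bounds are much weaker. \citet{AYZ24} obtain
\begin{equation}\label{eq:old}
O\big(\Delta^+\cdot\OPT+\Delta^+\cdot\sdim(\cH,G)\cdot\log(T\Delta^-)\big)
\end{equation}
mistakes in $T$ rounds, where $\Delta^+$ and $\Delta^-$ are the maximum out-degree and in-degree. The factor in front of $\OPT$ cannot be avoided by deterministic learners \citep{ABY23}. For randomized learners and finite classes, \citet{HMS26} obtain regret $O(\sqrt{T\log|\cH|})$, which grows with $T$ even when $\OPT$ stays bounded. \citet{AYZ24} name better agnostic bounds and randomized learners as their two directions for future work.

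In this paper we ask whether finite Strategic Littlestone Dimension alone lets a randomized learner match the best hypothesis, and at what rate. It does, but the rate differs from the classical one: the dimension appears in the \emph{exponent} of the regret.

\subsection{Our Results and Techniques}

\paragraph{Matching the best hypothesis on every instance of finite dimension.}
For every instance with $\sdim(\cH,G)=s<\infty$, we give a learner with expected regret $s+\wt O(s^5\,\OPT^{s/(s+1)})$ against adaptive adversaries (Theorem~\ref{thm:upper}). The class and the degrees may be infinite, and the learner knows neither $T$ nor $\OPT$. When $\OPT=0$, it makes at most $s$ mistakes with probability one.

The reduction behind \eqref{eq:old} guesses when a realizable learner errs and where the agent came from. This is the source of the dependence on $T$ and $\Delta^-$. We instead grow a tree of realizable learners, each of which branches at a small random sample of the mistakes it is actually seen to make. Running a bandit algorithm on this tree gives the exponent $(s+1)/(s+2)$. To reach $s/(s+1)$, we show that the last and largest level of the tree costs almost nothing. In a version space of dimension one, every mistake of the optimal classifier is shared by all hypotheses but one. We use this fact to evaluate all the unlikely hypotheses of the version space by deploying a single classifier.

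\paragraph{The exponent is optimal.}
For every $s$, we exhibit one instance of dimension $s$ and out-degree $s+1$ on which every learner has regret $\Omega(\OPT^{s/(s+1)}/s)$ (Theorem~\ref{thm:lower}). The instance is simple. There are many channels through which an agent can qualify, and a hypothesis closes $s$ of them. Closing a channel keeps out some unqualified agents, but almost every set of $s$ channels is needed by some qualified agents. The learner finds out whether a set is needed only by closing it.

The bound holds against an oblivious adversary, with agents who move only when they must and who break ties in a known order. A second construction gives the same exponent although the induced class of labelings has classical Littlestone dimension one (Theorem~\ref{thm:classical}).

\paragraph{Learning with unknown manipulation graphs.}
Suppose the learner knows only a class of graphs, and let $s$ be the optimal deterministic mistake bound of the realizable problem. We show that the optimal exponent is then $(s+1)/(s+2)$ (Theorem~\ref{thm:unknown}). In this sense, not knowing the graph costs exactly one dimension. The upper bound allows agents who do not follow the best graph in the class, and charges $1+o(1)$ mistakes for each of them.

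\subsection{Further Related Work}

Online strategic classification was first studied for linear classifiers \citep{DRSWW18,CLP20,ABBN21}. Manipulation graphs were introduced by \citet{ZC21} and brought to the online setting by \citet{ABY23}. \citet{CMMS24} gave a realizable mistake bound of $\wt O(\Delta^+\cdot\ldim(\cH))$. Unknown manipulation structures are studied by \citet{SBM23}, \citet{LUB23}, \citet{CMMS24} and \citet{AYZ24}. The closest work on randomized learners is \citet{HMS26}. Their agnostic bound is for finite classes and is measured in $T$, while their bounds for infinite classes assume realizability and bounded degree.

Regret bounds measured in $\OPT$ are called first-order or small-loss bounds. Up to logarithmic factors, the rate $\sqrt{\OPT}$ is achievable for multi-armed bandits \citep{AAGO06} and for contextual bandits \citep{ABL18}; see \citet{LST18} for feedback graphs. Treating each hypothesis as an arm gives a bound polynomial in $|\cH|$. Our lower bound shows that a polynomial dependence on $|\cH|$ cannot be avoided if one insists on the rate $\sqrt{\OPT}$.

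Several ingredients of our proofs come from earlier work. Weighted, branching copies of a realizable learner appear in \citet{CFHW96}, \citet{AL99} and \citet{CMMS24}. Approximating a hypothesis through a random sample of updates is related to the fractional covers of \citet{ABDMNY21}. Refusing to play arms of small weight is due to \citet{AAGO06}, and our weight update is in the spirit of implicit exploration \citep{Neu15}. One of our estimators is the usual importance-weighted estimator for one-sided feedback, a model that goes back to \citet{HLL00}. The lower bounds compare with a null environment, as in \citet{ACFS02}.

\section{Model and Preliminaries}

\subsection{Strategic classification}

Let $\cX$ be a set of feature vectors, $\cH\subseteq\{\pm1\}^{\cX}$ a nonempty hypothesis class, and $G$ a directed graph on $\cX$. All three may be infinite. We write $N_G^+[x]$ and $N_G^-[x]$ for the out-neighborhood and in-neighborhood of $x$, both including $x$.

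\paragraph{Manipulation rule.}
An agent is a pair $(x,y)\in\cX\times\{\pm1\}$. Facing a classifier $f:\cX\to\{\pm1\}$, she reports some $v\in N_G^+[x]$ with $f(v)=+1$ if there is one, and is \emph{accepted}. Otherwise she reports $v=x$ and is \emph{rejected}. The \emph{effective classifier} $\wt f$ has $\wt f(x)=+1$ in the first case and $\wt f(x)=-1$ in the second. We say that $f$ \emph{errs} on the agent if $\wt f(x)\ne y$. Let $\wt\cH=\{\wt h:h\in\cH\}$. When $G$ is known, we keep one hypothesis for each effective classifier, which changes none of the quantities below.

As in \citet{AYZ24}, the adversary chooses among the possible reports. We call tie-breaking \emph{orderly} if an agent with $f(x)=+1$ stays at $x$, and any other accepted agent reports her first positive neighbor in a fixed, known order. Our upper bounds hold for adversarial ties. All our lower bounds except Theorem~\ref{thm:classical} hold for orderly ties.

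\paragraph{Online learning.}
In round $t$, the learner chooses a distribution over classifiers, which need not belong to $\cH$. The adversary sees this distribution and the history, and chooses $(x_t,y_t)$. A classifier $f_t$ is then drawn, the agent reports $v_t$, and the learner observes $o_t=(v_t,y_t)$. With $\ell_t(f)=\ind{\wt f(x_t)\ne y_t}$, define
\[
\OPT=\min_{h\in\cH}\sum_{t=1}^T\ell_t(h),\qquad \regret=\sum_{t=1}^T\ell_t(f_t)-\OPT .
\]
Let $\cR(\cH,G,L)$ be the minimax value of $\E[\regret]$, where the supremum ranges over all horizons $T$ and all adversaries that guarantee $\OPT\le L$. Our learners are told neither $T$ nor $L$, and our lower bounds apply to learners that are told both. Logarithms are natural.

\subsection{The Strategic Littlestone Dimension}

For $\cF\subseteq\cH$, the hypotheses consistent with a false negative or a false positive at $v$ are
\[
\cF^{(v,+1)}=\{h\in\cF:\wt h(v)=+1\},\qquad
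\cF^{(v,-1)}=\{h\in\cF:\wt h(x)=-1\text{ for some }x\in N_G^-[v]\}.
\]
We state the shattered-tree definition of \citet{AYZ24} in recursive form, omitting $G$ when it is clear.

\begin{definition}[Strategic Littlestone Dimension]
We have $\sdim(\emptyset)=-1$, and $\sdim(\cF)\ge0$ for nonempty $\cF$. For $d\ge0$, we have $\sdim(\cF)\ge d+1$ if and only if some $x\in\cX$ satisfies $\sdim(\cF^{(x,+1)})\ge d$ and $\sdim(\cF^{(v,-1)})\ge d$ for all $v\in N_G^+[x]$.
\end{definition}

For $\cF$ of finite dimension, let $g_{\cF}$ label $v$ positive exactly when $\sdim(\cF^{(v,-1)})<\sdim(\cF)$. The Strategic Standard Optimal Algorithm ($\SSOA$) starts with $\cF=\cH$, deploys $g_{\cF}$, and replaces $\cF$ by $\cF^{o}$ after a mistake with observation $o$.

\begin{proposition}[\citealp{AYZ24}]\label{prop:ssoa}
The optimal deterministic mistake bound on sequences with $\OPT=0$ equals $\sdim(\cH,G)$. Moreover, suppose that $\cF\neq\emptyset$ has finite dimension and that $g_{\cF}$ errs on an agent, producing the observation $o$. Then $\sdim(\cF^o)<\sdim(\cF)$, and $\cF^o$ contains every $h\in\cF$ that is correct on this agent.
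\end{proposition}

The second statement does not need realizability. For a false positive, the drop in dimension is the definition of $g_{\cF}$. For a false negative at $x$, all the classes $\cF^{(v,-1)}$ with $v\in N_G^+[x]$ have the same dimension as $\cF$, so $\cF^{(x,+1)}$ cannot.

A classical learner for $\wt\cH$ sees $x_t$ and can simulate $\SSOA$. Hence the classical Littlestone dimension satisfies $\ldim(\wt\cH)\le\sdim(\cH,G)$. We use this together with the following fact, and only in the analysis.

\begin{proposition}[\citealp{BPS09}]\label{prop:cover}
For a binary class of Littlestone dimension at most $d$ and any $n$, there are at most $(n+1)^d$ predictors, each mapping sequences $(x_1,\dots,x_j)$ to labels, with the following property. For every function $c$ in the class and every sequence $x_1,x_2,\dots$ of length at most $n$, some predictor outputs $c(x_j)$ on $(x_1,\dots,x_j)$ for all $j$.
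\end{proposition}

\section{The Optimal Regret Exponent}\label{sec:main}

If $\sdim(\cH,G)=0$, there is only one effective classifier, and deploying it gives zero regret. Our main theorem covers every other finite value.

\begin{theorem}[Optimal regret exponent]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $s\ge1$ and all sufficiently large $L$,
\[
\frac{c}{s}\,L^{\frac{s}{s+1}}\ \le\ \sup_{(\cH,G):\ \sdim(\cH,G)=s}\cR(\cH,G,L)\ \le\ C s^5\,L^{\frac{s}{s+1}}\log L .
\]
\end{theorem}

We prove the two directions as Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}[Lower bound part of Theorem~\ref{thm:main}]\label{thm:lower}
For every $s\ge1$ there is an instance $(\cH,G)$ with $\sdim(\cH,G)=s$ and maximum out-degree $s+1$ that has the following property. For all sufficiently large $L$ and every randomized learner, some fixed sequence of agents with orderly ties has $\OPT\le L$ and $\E[\regret]\ge L^{s/(s+1)}/(384s)$.
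\end{theorem}

\emph{Proof sketch.}
The hypothesis $h_S$ closes a set $S$ of $s$ channels. Negative agents are spread evenly over $m$ channels, so closing a channel saves about a $1/m$ fraction of the mistakes. For each of the $N=\binom ms$ sets $U$, some positive agents can use only the channels in $U$. The exception is a hidden set $S$, whose agents also have a fallback that they use only when all of $S$ is closed. The learner must either close fewer than $s$ channels and lose about $L/m$, or search for $S$ and pay about $N$ false negatives. The two costs are equal when $L\approx m^{s+1}$. The full proof is in Appendix~\ref{app:lower}. \qed

In the rest of this section we describe the learner. We first design it for a phase that ends at its own $M$-th mistake, and later double $M$.

The learner keeps a tree of copies of $\SSOA$, which we call \emph{nodes}. A node $u$ has a fixed version space $\cF_u$ and the classifier $g_u=g_{\cF_u}$. When $g_u$ is deployed and errs with observation $o$, the node occasionally creates a child with version space $\cF_u^o$. The learner cannot tell whether the best hypothesis was correct in that round. If it was, then it survives in the child.

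Suppose each node has about $\beta$ children. Then some node should be within about $M/\beta$ mistakes of the best hypothesis, and a bandit algorithm on $K$ nodes costs about $\sqrt{KM}$. The full tree has $K\approx\beta^s$, whereas the exponent $s/(s+1)$ requires $K\approx\beta^{s-1}$. We save the last level using the following fact.

\begin{lemma}[At most one exception]\label{lem:exception}
Suppose that $\sdim(\cF)\le1$ and that $g_{\cF}$ errs on an agent, producing the observation $o$. Then $|\cF^o|\le1$, and every hypothesis in $\cF\setminus\cF^o$ errs on this agent.
\end{lemma}
\begin{proof}
We may assume $\cF\ne\emptyset$. Proposition~\ref{prop:ssoa} gives the second claim and shows $\sdim(\cF^o)\le0$. The effective classifiers of $\cF^o$ therefore have Littlestone dimension at most zero, so there is at most one of them.
\end{proof}

We call a node \emph{terminal} if $\sdim(\cF_u)\le1$. A terminal node does not create nodes. It creates \emph{candidates} $(u,h)$ with $h\in\cF_u$, whose classifier is $h$. Nodes and candidates are together called \emph{experts}. Each expert $a$ has a weight $w(a)$, and we write $W=\sum_a w(a)$ and $p(a)=w(a)/W$. The parameters are
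\[
R=M^{s/(s+1)},\qquad \eta=\frac1{5R},\qquad \gamma=6\eta .
\]

\paragraph{Choosing a classifier.}
A candidate $a$ is \emph{heavy} in the current round if $p(a)\ge2\gamma$, and \emph{light} otherwise. For a node $u$, let $n_u$ be the number of its heavy candidates, and let $b_u$ be the total $p$-mass of $u$ and its light candidates. Define
\begin{equation}\label{eq:mu}
\mu(a)=\begin{cases}
p(a)-\gamma,&a\text{ is a heavy candidate},\\
b_u+\gamma n_u-5\gamma,&a=u\text{ is a node and }b_u+\gamma n_u\ge10\gamma,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The learner samples from $\pi=\mu/Z$, where $Z=\sum_a\mu(a)$. The mass removed from a candidate is handed to its node. Hence the total mass lost is $O(\gamma)$ per node, however many candidates there are.

\paragraph{Estimating losses.}
Let $a_t$ be the sampled expert, and let $I_t$ indicate that the agent is rejected. Let $r_t$ be the probability of this rejection under $\pi$. If $I_t=1$, then $v_t=x_t$, so the learner can compute $r_t$ and every $\wt h(x_t)$. Define
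\begin{equation}\label{eq:est}
\hl_t(a)=\begin{cases}
\ind{a_t=u\text{ and }g_u\text{ errs}}/\pi(u),&a=u\text{ is a node},\\[2pt]
\hl_t(u)\cdot\ind{h\notin\cF_u^{o_t}},&a=(u,h)\text{ is light},\\[2pt]
\ind{y_t=-1}+y_t\,I_t\,\ind{\wt h(x_t)=-1}/r_t,&a=(u,h)\text{ is heavy},
\end{cases}
\end{equation}
with the convention $0/0=0$.

\begin{algorithm}[ht]
\caption{Branching $\SSOA$ with budget $M\ge2$}\label{alg:tree}
\KwIn{Class $\cH$ and graph $G$ with $1\le s=\sdim(\cH,G)<\infty$.}
Start with one node, of version space $\cH$ and weight $1$\;
\While{fewer than $M$ mistakes have been made}{
Compute $\mu$ by \eqref{eq:mu}. If $Z<1/2$, \emph{abort}: deploy the all-negative classifier until the $M$-th mistake, and stop\;
Draw $a_t\sim\pi$, deploy its classifier, and observe $o_t$\;
For every expert $a$, set $w(a)\gets w(a)/(1+\eta\hl_t(a))$ using \eqref{eq:est}\;
\If{$a_t$ is a node $u$ and a mistake occurred}{
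With probability $\eta/\pi(u)$, the node $u$ \emph{branches}, as follows\;
If $u$ is not terminal, add a child node with version space $\cF_u^{o_t}$\;
If $u$ is terminal, $\cF_u^{o_t}=\{h\}$, and $(u,h)$ is not yet a candidate, add it\;
The new expert, if any, gets weight $w(u)/M$\;
}
}
\end{algorithm}

The complete learner works in phases. In phase $0$ it runs $\SSOA$, restarting whenever the version space becomes empty, until it has made $M_0=(C_1s^4)^{s+1}$ mistakes. Here $C_1$ is a sufficiently large absolute integer. In phase $j=1,2,\dots$ it runs a fresh copy of Algorithm~\ref{alg:tree} with $M=2^j$.

\begin{theorem}[Upper bound part of Theorem~\ref{thm:main}]\label{thm:upper}
Let $1\le s=\sdim(\cH,G)<\infty$. For every horizon, every integer $L\ge0$, and every adaptive adversary that guarantees $\OPT\le L$, the learner above satisfies
\[
\E[\regret]\le s+Cs^5\,L^{\frac{s}{s+1}}\log(L+2),
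\]
where $C$ is an absolute constant.
\end{theorem}

\emph{Proof sketch.}
The main step is the lemma below, which says that the total weight pays for the learner's mistakes at a rate of almost exactly $\eta$ each. Next, we follow a hypothesis $h$ down the tree. The penalty and the branching probability of a node are the same number. So a node is penalized only slightly in rounds where $h$ is correct before it passes $h$ to a child, and this bounds $W$ from below. Finally, a non-terminal node that has branched much more than $\eta M$ times has too little weight to be deployed again. This bounds the number of nodes and shows that $Z$ is close to one. The full proof is in Appendices~\ref{app:round} and~\ref{app:upper}. \qed

\begin{lemma}[Progress in one round]\label{lem:round}
Consider a round in which Algorithm~\ref{alg:tree} does not abort. Fix the history and the agent, and let $\lambda$ be the probability of a mistake. Under any tie-breaking,
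\[
\E\Big[\sum_a\frac{p(a)}{1+\eta\hl_t(a)}\Big]\le1-\eta Z\lambda .
\]
Moreover, $\E[\hl_t(a)]\le\ell_t(h)$ for every candidate $a=(u,h)$, and all estimates are zero if $\lambda=0$.
\end{lemma}

\begin{remark}[Comparison with previous results]
Theorem~\ref{thm:upper} replaces the term $\Delta^+\cdot\OPT$ in \eqref{eq:old} by $(1+o(1))\,\OPT$, and removes $T$, $\Delta^+$ and $\Delta^-$ altogether. For fixed $s$, Theorem~\ref{thm:main} says that a mistake bound of $(1+\varepsilon)\OPT+A$ is achievable with $A=\wt O(\varepsilon^{-s})$, and requires $A=\Omega(\varepsilon^{-s})$ in the worst case.
\end{remark}

\begin{remark}[Logarithmic factors do not help]
For each $L$, the proof of Theorem~\ref{thm:lower} uses only a finite sub-instance, in which $T$, $|\cH|$ and $\Delta^-$ are at most $L^2$. So the exponent cannot be improved even if the bound may depend arbitrarily on $s$ and $\Delta^+$, and polylogarithmically on $T$, $|\cH|$ and $\Delta^-$. In particular, $T$ cannot be replaced by $\OPT$ in the $O(\sqrt{T\log|\cH|})$ bound of \citet{HMS26}, even for out-degree three.
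\end{remark}

\section{Strategic Versus Classical Dimension}\label{sec:classical}

In the instance of Theorem~\ref{thm:lower}, the effective class $\wt\cH$ also has classical Littlestone dimension $s$. One might suspect that the exponent is governed by $\ldim(\wt\cH)$, which is in general the smaller quantity. The next theorem rules this out.

\begin{theorem}\label{thm:classical}
For every $s\ge1$ there is an instance with $\ldim(\wt\cH)=1$ and $\sdim(\cH,G)=s$ such that $\cR(\cH,G,L)\ge L^{s/(s+1)}/(96s)$ for all sufficiently large $L$.
\end{theorem}

Here the best hypothesis is distinguished by one type of negative agent, who has $s$ possible reports. The learner sees her original features only by labeling all $s$ reports negative at once. Until then, her reports are hidden among those of agents whom every hypothesis misclassifies. We prove the theorem in Appendix~\ref{app:classical}.

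\section{Unknown Manipulation Graph}\label{sec:unknown}

Now suppose the learner knows only a class $\cG$ of graphs, possibly infinite. Let $\cM(\cH,\cG)$ be the optimal deterministic mistake bound when all agents follow one unknown $G\in\cG$ and some $h\in\cH$ is perfect. If $\cG=\{G\}$, this is $\sdim(\cH,G)$. If $\cG$ is finite, it is less than $\sum_{G\in\cG}(\sdim(\cH,G)+1)$, since one can run $\SSOA$ for each graph in turn.

In the agnostic setting, agent $t$ has an arbitrary set $N_t\ni x_t$ of possible reports. Round $t$ is \emph{clean} for a pair $(h,G)$ if $N_t=N_G^+[x_t]$ and $h$ is correct on the agent. We let $\OPT$ be the minimum number of rounds that are not clean, over $(h,G)\in\cH\times\cG$, and we measure regret against this benchmark. It is at most the sum $\OPT_{\cH}+\OPT_{\cG}$ of the two benchmarks of \citet{AYZ24}. Their bound multiplies this sum by the out-degree of the union of all graphs in $\cG$.

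\begin{theorem}\label{thm:unknown}
There are absolute constants $c,C>0$ such that the following hold for every $s\ge1$.
\begin{enumerate}[(a)]
\item If $\cM(\cH,\cG)=s$, there is a learner such that, for every $L$ and every fixed sequence of agents with $\OPT\le L$,
\[
\E[\regret]\le s+Cs^5\,L^{\frac{s+1}{s+2}}\log(L+2).
\]
\item There is a pair with $\cM(\cH,\cG)=s$ such that, for all sufficiently large $L$, every learner has $\E[\regret]\ge (c/s)\,L^{\frac{s+1}{s+2}}$ on some fixed sequence with $\OPT\le L$. The agents in this sequence follow a single graph in $\cG$, of out-degree at most $s+1$, with orderly ties.
\end{enumerate}
\end{theorem}

Part (a) uses Algorithm~\ref{alg:tree} with one more level of nodes and no candidates. It treats the realizable learner as a black box. Part (b) shows that the extra level is needed, because a rejected agent no longer reveals which other classifiers would have rejected her. The proofs are in Appendix~\ref{app:unknown}.

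\section{Discussion and Future Research}

\paragraph{The exponent of a given instance.}
Our upper bounds hold for every instance, and they are tight in the worst case over instances of a given dimension. They are not tight for each instance. For example, a graph without edges has exponent $1/2$ in every positive finite dimension. It is open to find a combinatorial description of the exponent of a given pair $(\cH,G)$. It is also open which instances of infinite dimension admit regret $o(\OPT)$.

\paragraph{Remaining factors and computation.}
The two sides of Theorem~\ref{thm:main} differ by a polynomial in $s$ and one logarithm, which we have not optimized. Algorithm~\ref{alg:tree} creates at most one expert per mistake, but it relies on $\SSOA$ and we do not claim that it is efficient. The reduction in Theorem~\ref{thm:unknown}(a) is efficient whenever the realizable learner is.

\appendix

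\section{Supplementary Materials for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The hypothesis class.}
All three lower bounds use the same class. The feature space contains the \emph{channels} $1,2,\dots$, a vertex $\star$, and further vertices that depend on the construction. For each set $S$ of $s$ channels, $h_S$ labels positive exactly $\star$ and the channels outside $S$. A classifier \emph{closes} the channels that it labels negative. Orderly ties favor smaller channels, and $\star$ comes after all channels.

This class has realizable mistake bound at most $s$ under every graph, even an unknown one. The learner keeps a set $S'\subseteq S$, initially empty, and labels positive $\star$ and the channels outside $S'$. It never makes a false negative. Each false positive is reported at a channel in $S\setminus S'$, which it adds to $S'$.

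Throughout, $m\ge\max\{2s,32\}$ and $N=\binom ms\ge m$, and $S$ ranges over the $s$-subsets of $[m]$. We use the Chernoff bound $\Pr[X\ge a]\le2^{-a}$, valid for binomial $X$ and $a\ge6\,\E X$.

\paragraph{A hidden set argument.}
Consider a null world and one world for each $S$, in each of which agents are drawn independently across rounds. Suppose that the classifier $f_t$ \emph{tests} a collection of $\tau_t\le N$ sets, determined by $f_t$ and $t$. Fix integers $B\ge2$ and $n$ with $N<n\le160B$. Let $T=nB$, and let $\sigma\le T$ be the first time at which $\sum_{t\le\sigma}(1+\tau_t)/n\ge B$. Each term is at most one, so this sum is at most $B+1$. Put
\[
Y_S=\frac1n\sum_{t\le\sigma}\ind{f_t\text{ tests }S}.
\]
A round that tests $S$ has $1+\tau_t\ge2$. Therefore
\begin{equation}\label{eq:Y}
Y_S\le\frac{B+1}2\qquad\text{and}\qquad\sum_SY_S\le B+1 .
\end{equation}
For a given learner, let $P_0$ and $P_S$ be the laws of $(f_t,o_t)_{t\le\sigma}$ in the null world and in world $S$.

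\begin{lemma}\label{lem:hidden}
Suppose that the following hold.
\begin{enumerate}[(1)]
\item In world $S$, given the past and $f_t$, the expectation of $\ell_t(f_t)-\ell_t(h_S)$ is at least
\[
\big(1+\tau_t-2\cdot\ind{f_t\text{ tests }S}\big)/n .
\]
\item In world $S$, the hypothesis $h_S$ errs with probability at most $2m/n$ in each round.
\item The total variation distances satisfy $\frac1N\sum_S\TV(P_0,P_S)\le3/16$.
\end{enumerate}
Then some fixed sequence of agents has $\OPT\le12mB$ and $\E[\regret]\ge B/4$.
\end{lemma}

\begin{proof}
Let $D=\sum_{t\le T}(\ell_t(f_t)-\ell_t(h_S))$, so that $D\le\regret$. The lower bound in (1) is never negative, so we may drop the rounds after $\sigma$. By \eqref{eq:Y},
\[
\E_S D\ge B-2\,\E_SY_S\ge B-2\,\E_0Y_S-(B+1)\,\TV(P_0,P_S).
\]
Averaging over a uniform $S$ gives
\[
\E D\ge B-(B+1)\Big(\frac2N+\frac3{16}\Big)\ge B-\frac{B+1}4\ge \frac B2 .
\]
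By (2), the hypothesis $h_S$ errs more than $12mB$ times with probability at most $2^{-12mB}$. Since $D\le T\le160B^2$, this event contributes at most $B/4$ to $\E D$. Hence some set $S$ and some sequence outside this event give $D$ a conditional expectation of at least $B/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instance.} For every set $U$ of $s$ channels, add vertices $a_U$, $a'_U$ and $c_U$, with edges
\[
a_U\to U,\qquad a'_U\to U\cup\{\star\},\qquad c_U\to\{a_U,a'_U\}.
\]
There are no other edges, so the maximum out-degree is $s+1$. The realizable learner above shows $\sdim(\cH,G)\le s$. The effective class shatters any $s$ channels, so equality holds.

\textbf{The worlds.} In the null world, the agent is uniform on a list of $n=m+4N$ entries. The list contains $(i,-1)$ once for each $i\in[m]$. For each $s$-subset $U\subseteq[m]$, it contains $(a_U,+1)$ twice and $(c_U,-1)$ twice. In world $S$, the two copies of $(a_S,+1)$ are replaced by $(a'_S,+1)$. There $h_S$ errs on exactly $m-s$ entries, which gives (2). Take $B=\lfloor N/16\rfloor$. Then $B\ge\max\{2,N/32\}$ and $n\le5N\le160B$.

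\textbf{Testing is costly.} Let $V\subseteq[m]$ be the set of channels in $[m]$ closed by a classifier $f$. Say that $f$ tests $U$ if $U\subseteq V$ or $f$ labels $a_U$ or $a'_U$ positive. The number $\tau$ of tested sets satisfies $\tau\ge\binom{|V|}{s}\ge|V|-s+1$. If $f$ tests $U\ne S$, then it errs on $(c_U,-1)$ or on $(a_U,+1)$. So on the list of world $S$, the number of errors of $f$ exceeds that of $h_S$ by at least
\begin{equation}\label{eq:excess}
s-|V|+2\big(\tau-\ind{f\text{ tests }S}\big)\ \ge\ 1+\tau-2\cdot\ind{f\text{ tests }S}.
\end{equation}
This gives (1).

\textbf{Only testing is informative.} If $f$ does not test $S$, then the agents at $a_S$ and $a'_S$ both report the smallest open channel of $S$. Couple the null world and world $S$ by using the same list positions and the same randomness for the learner. The two runs agree until $S$ is tested in a round in which one of the two replaced entries is drawn. Hence $\TV(P_0,P_S)\le2\,\E_0Y_S$. By \eqref{eq:Y}, the average over $S$ is at most $2(B+1)/N\le3/16$. This gives (3).

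\textbf{Choosing $m$.} Lemma~\ref{lem:hidden} gives a sequence with $\OPT\le mN$ and $\E[\regret]\ge N/128$. For large $L$, take the largest $m$ with $m\binom ms\le L$. Since $m\ge\max\{2s,32\}$, we have $L<(m+1)\binom{m+1}s\le3mN$. Since $N\ge(m/s)^s$, we have $m\le sN^{1/s}$. Therefore
\begin{equation}\label{eq:N}
N\ge\Big(\frac L{3s}\Big)^{s/(s+1)}\ge\frac{L^{s/(s+1)}}{3s},
\end{equation}
which proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

We first record some consequences of \eqref{eq:mu}. The numbers $b_u+\gamma n_u$ over all nodes and $p(a)-\gamma$ over all heavy candidates sum to one. So if there are $K$ nodes,
\begin{equation}\label{eq:Z}
1-10\gamma K\le Z\le1 .
\end{equation}
In particular $\pi\ge\mu$. Every expert with $\pi(a)>0$ has $\pi(a)\ge\gamma$. Every heavy candidate has $p(a)\le2\pi(a)$, and every node with $\pi(u)>0$ has $b_u\le2\pi(u)$. If a heavy candidate rejects the agent, then $r_t\ge\gamma$. Hence $\eta\hl_t(a)\ge-1/6$ for all experts, and $0\le\eta\hl_t(u)\le1/6$ for nodes. The weights therefore stay positive, and the branching probabilities are valid.

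\begin{proof}[Proof of Lemma~\ref{lem:round}]
The estimate of a heavy candidate is unbiased, because $\E I_t=r_t$ and
\[
\ell_t(h)=\ind{y_t=-1}+y_t\ind{\wt h(x_t)=-1}.
\]
The estimate of a light candidate $(u,h)$ has expectation at most one, and by Lemma~\ref{lem:exception} it is zero unless $h$ errs. Thus $\E\hl_t(a)\le\ell_t(h)$ for all candidates.

Suppose $\lambda=0$. Then nodes and light candidates have estimate zero. If $y_t=+1$, then $I_t=0$. If $y_t=-1$, then $I_t=r_t=1$ and every heavy candidate rejects the agent. In both cases the heavy candidates also have estimate zero, and the lemma holds.

Now suppose $\lambda>0$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, it suffices to show that
\[
\Phi:=\sum_ap(a)\,\E\big[\hl_t(a)-2\eta\hl_t(a)^2\big]\ \ge\ Z\lambda .
\]
Let $\cU$ be the set of nodes with $\pi(u)>0$ whose classifier errs on the agent. Let $k$ be the number of heavy candidates that err on the agent, and let $Q$ be their total $p$-mass. By \eqref{eq:mu},
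\begin{equation}\label{eq:loss}
Z\lambda=Q-\gamma k+\sum_{u\in\cU}(b_u+\gamma n_u-5\gamma).
\end{equation}

\textbf{Heavy candidates.} Their estimates satisfy $\hl_t(a)^2\le1+I_t\ind{\wt h(x_t)=-1}/r_t^2$. Those that reject the agent have total $p$-mass at most $2r_t$. So $\sum p(a)\,\E\hl_t(a)^2\le3$ over the heavy candidates, and they contribute at least $Q-6\eta$ to $\Phi$.

\textbf{Nodes and light candidates.} A node outside $\cU$ and its light candidates contribute zero. Let $u\in\cU$. When $u$ is deployed, the estimate $1/\pi(u)$ is given to $u$ and, by Lemma~\ref{lem:exception}, to all its light candidates except at most one. These experts have total $p$-mass between $b_u-2\gamma$ and $b_u$. When $u$ is not deployed, it and its light candidates have estimate zero. Their contribution to $\Phi$ is therefore at least
\[
b_u-2\gamma-\frac{2\eta b_u}{\pi(u)}\ \ge\ b_u-2\gamma-4\eta .
\]

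\textbf{Combining the two.} Subtracting \eqref{eq:loss} gives
\[
\Phi-Z\lambda\ \ge\ \gamma\Big(k-\sum_{u\in\cU}n_u\Big)+|\cU|(3\gamma-4\eta)-6\eta .
\]
If $\cU=\emptyset$, then $k\ge1$ because $\lambda>0$, and the right side is at least $\gamma-6\eta=0$. Otherwise, Lemma~\ref{lem:exception} shows that at least $n_u-1$ heavy candidates of each $u\in\cU$ err. So $k\ge\sum_{u\in\cU}n_u-|\cU|$, and the right side is at least $|\cU|(2\gamma-4\eta)-6\eta\ge2\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first analyze one run of Algorithm~\ref{alg:tree}. Let $m_t$ and $L_t(h)$ be the numbers of mistakes of the algorithm and of $h$ in the first $t$ rounds of the run.

\begin{lemma}[Regret of one phase]\label{lem:phase}
There is an absolute constant $C_0$ such that, against any adaptive adversary, with probability at least $1-M^{-2}$,
\[
m_t-L_t(h)\le C_0s^2\,M^{s/(s+1)}\log M\qquad\text{for all }t\text{ and all }h\in\cH .
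\]
\end{lemma}

\begin{proof}
Let $\kappa=13s\log M$ and $\beta=\eta M$, so that $5\beta=M/R=M^{1/(s+1)}$. We prove the bound $95s\kappa R$. If $\beta<19s\kappa$, it is trivial, since $m_t\le M=5\beta R$. So assume $\beta\ge19s\kappa$. Write $\lambda_t$ and $Z_t$ for the values of $\lambda$ and $Z$ in round $t$, and $W_t$ for the total weight after round $t$.

\textbf{Step 1: the good event.}
Call a round before any abort \emph{active} if $\lambda_t>0$. This is determined by the history and the agent, before $a_t$ is drawn. In an inactive round the state does not change. An active round has $\lambda_t\ge\gamma$, and $\E\sum_t\lambda_t\le M$. So the expected number of active rounds is at most $M/\gamma\le M^2$. By Markov's inequality, there are at most $2M^4$ of them, except with probability $M^{-2}/2$.

Apply Proposition~\ref{prop:cover} to $\wt\cH$ with $n=2M^4$. Feed each predictor $e$ the original features of the active rounds, and let $e_t\in\{0,1\}$ indicate that its output in active round $t$ differs from $y_t$. This value is also determined before $a_t$ is drawn.

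We claim that the following processes are nonnegative supermartingales starting at one. All of them are stopped when the run ends or aborts, or after $2M^4$ active rounds. There are at most $M+1$ experts, which we index by order of creation. A process attached to an expert stays at one until the round after its creation.
\begin{enumerate}[(i)]
\item $W_t\,(1+1/M)^{-m_t}\exp\big(\eta\sum_{i\le t}Z_i\lambda_i\big)$.
\item $(1+\eta)^{m_t}\exp\big(-\eta\sum_{i\le t}\lambda_i\big)$.
\item For each candidate $a=(u,h)$: the product of $(1+\eta\hl_i(a))\exp(-\eta\ell_i(h))$ over rounds $i\le t$.
\item For each node $u$: $\exp\big(\#\{\text{branchings of }u\text{ up to }t\}-2\eta\sum_{i\le t}\hl_i(u)\big)$.
\item For each node $u$ and predictor $e$: the product of $(1+\eta\hl_i(u))\exp(-\eta e_i)$ over active rounds $i\le t$. This process is set to zero as soon as $u$ branches in a round with $e_i=0$.
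\end{enumerate}
For (i), use Lemma~\ref{lem:round}, and note that a new expert is created only on a mistake and multiplies $W$ by at most $1+1/M$. Item (ii) follows from $1+z\le\exp(z)$, and so does (iii) by Lemma~\ref{lem:round}. For (iv) and (v), recall that given $\theta=\eta\hl_i(u)$, the node branches with probability $\theta$. The conditional expectation of the factor in (iv) is thus at most $(1+2\theta)\exp(-2\theta)\le1$. In (v), if $e_i=1$, the factor has expectation at most $(1+\eta)\exp(-\eta)\le1$. If $e_i=0$, its conditional expectation given $\theta$ is $(1-\theta)(1+\theta)\le1$.

The number of processes is at most $2+(M+1)\big(1+(2M^4+1)^s\big)\le M^{10s}$. By Ville's maximal inequality, they all stay below $\exp(\kappa)=M^{13s}$, except with probability $M^{-3s}\le M^{-2}/2$. From now on, assume that they do and that there are at most $2M^4$ active rounds.

\textbf{Step 2: the total weight stays large.}
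We claim that for every $h\in\cH$ and every round $t$ before any abort,
\begin{equation}\label{eq:W}
W_t\ge\exp\big(-\eta L_t(h)-3s\kappa\big).
\end{equation}
Choose a predictor with $e_i=\ell_i(h)$ in all active rounds. We move a pointer through the experts, starting at the root.
\begin{itemize}
\item At a non-terminal node $u$, the pointer waits until $u$ first branches in a round in which $h$ is correct. It then moves to the new child.
\item At a terminal node $u$, it waits until the candidate $(u,h)$ is created. It then moves there and stays.
\end{itemize}
By Proposition~\ref{prop:ssoa}, every node visited has $h\in\cF_u$. By Lemma~\ref{lem:exception}, the pointer leaves a terminal node no later than its first branching in a round in which $h$ is correct. The pointer reaches each expert at the moment of its creation.

Consider the rounds after the pointer reaches an expert and strictly before it leaves. In these rounds, process (v) for a node has not been set to zero. So by (v) or (iii), the weight of the expert is divided in total by at most $\exp(\kappa+\eta L')$, where $L'$ is the number of mistakes of $h$ in these rounds. In a round in which the pointer moves, the weight under the pointer is divided by at most $2M$.

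The dimension drops along every edge of the tree, so nodes have depth at most $s-1$. The pointer therefore moves at most $s$ times. The weight under it is at least $(2M)^{-s}\exp(-(s+1)\kappa-\eta L_t(h))$. Since $\log(2M)\le\kappa$, this proves \eqref{eq:W}.

\textbf{Step 3: the tree stays small.}
Fix $h$ and $t$. We may assume $L_t(h)\le M$, since otherwise there is nothing to prove. Consider the rounds up to $t$ that precede any abort. In these rounds, \eqref{eq:W} gives $W\ge\exp(-\beta-3s\kappa)$.

A non-terminal node $u$ has no candidates, so it is deployed only when $w(u)\ge10\gamma W\ge\eta W$. Its initial weight is at most one, because the weights of nodes never increase. Each update multiplies its weight by at most $\exp(-\eta\hl_i(u)/2)$. Applying these facts at the start of the last round in which $u$ is deployed, we get
\[
\eta\sum_i\hl_i(u)\le2\big(\beta+3s\kappa+\log(1/\eta)\big)+1\le2\beta+9s\kappa,
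\]
where we used $1/\eta=M/\beta\le M$. By (iv), the node has at most $4\beta+19s\kappa\le5\beta$ children. So there are at most $2(5\beta)^{s-1}$ nodes, and \eqref{eq:Z} gives
\begin{equation}\label{eq:Zbound}
1-Z_i\le120\eta(5\beta)^{s-1}=\frac{24R}{M}=\frac{24}{5\beta}<\frac12 .
\end{equation}
The nodes present in round $i$ were created in earlier rounds, so \eqref{eq:Zbound} would also hold in the round of an abort. Hence the algorithm does not abort by round $t$.

\textbf{Step 4: counting mistakes.}
From (i), \eqref{eq:W} and $(1+1/M)^{m_t}\le\exp(1)$, we get
\[
\eta\sum_{i\le t}Z_i\lambda_i\le\kappa+1+\eta L_t(h)+3s\kappa\le\eta L_t(h)+5s\kappa .
\]
From (ii) and $\log(1+\eta)\ge\eta(1-\eta)$, we get $(1-\eta)m_t\le\sum_{i\le t}\lambda_i+\kappa/\eta$. Together with \eqref{eq:Zbound}, these give
\[
\Big(1-\frac{24R}M\Big)(1-\eta)\,m_t\le L_t(h)+\frac{6s\kappa}\eta=L_t(h)+30s\kappa R .
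\]
Since $m_t\le M$ and $\eta M\le R$, we conclude that $m_t-L_t(h)\le25R+30s\kappa R\le95s\kappa R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha=s/(s+1)$ and $\phi(x)=4C_0s^2x^\alpha\log x$. We choose $C_1$ so that
\begin{equation}\label{eq:phi}
\phi(x)\le x/4\qquad\text{for all }x\ge M_0=(C_1s^4)^{s+1}.
\end{equation}
With $x=y^{s+1}$, this asks for $16C_0s^2(s+1)\log y\le y$ whenever $y\ge C_1s^4$. Since $\log y\le2y^{1/4}$, it suffices to take $C_1\ge(64C_0)^{4/3}$. Let $h^\star$ be a best hypothesis in hindsight.

\textbf{Small $L$.}
In phase $0$, each completed run of $\SSOA$ has at most $s+1$ mistakes. It also contains a mistake of $h^\star$, since otherwise $h^\star$ would have stayed in the version space. The unfinished run has at most $s$ mistakes. So phase $0$ has at most $(s+1)\OPT+s$ mistakes. If $(s+1)L+s<M_0$, this phase never ends, and
\[
\regret\le s+sL\le s+sM_0^{1/(s+1)}L^\alpha=s+C_1s^5L^\alpha .
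\]

\textbf{Large $L$.}
Otherwise $L\ge1$ and $M_0\le3sL$, so $M_0=C_1s^4M_0^\alpha\le3C_1s^5L^\alpha$. Let $P$ and $L'\le L$ be the numbers of mistakes of the learner and of $h^\star$ after phase $0$. Then $\regret\le M_0+P-L'$.

Let $\Gamma$ be the sum of $2^j$ over the phases $j\ge1$ in which the conclusion of Lemma~\ref{lem:phase} fails. Applying the lemma conditionally on the start of each phase gives $\E\Gamma\le\sum_j2^j4^{-j}=1$. Phase $j$ starts only if $2^j\le P+2$. Summing a geometric series with ratio $2^\alpha\ge\sqrt2$, we obtain
\begin{equation}\label{eq:self}
P-L'\le\Gamma+\phi(P+2).
\end{equation}
If $P+2\le M_0$, then $P-L'\le M_0$. Otherwise, \eqref{eq:phi} and \eqref{eq:self} give
\[
P+2\le\tfrac43(L+\Gamma+2)\le6\max\{L,\Gamma\}.
\]
Then either $P\le6\Gamma$, or $P-L'\le\Gamma+\phi(6L)$ by \eqref{eq:self}. In every case $\regret\le2M_0+6\Gamma+\phi(6L)$. Taking expectations completes the proof.
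\end{proof}

\section{Supplementary Materials for Section~\ref{sec:classical}}\label{app:classical}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
\textbf{The instance.}
We use the class and notation of Appendix~\ref{app:lower} with a different graph. Every channel has an edge to $\star$. For every set $U$ of $s$ or $s+1$ channels, there is a vertex $a_U$ with edges to $U$. A vertex $z$ has edges to all channels, and a vertex $q$ has edges to $z$ and to all the $a_U$. Then $\wt h_S$ is negative exactly on $q$ and $a_S$. So $\ldim(\wt\cH)=1$. As before, $\sdim(\cH,G)\le s$.

\textbf{The worlds.}
Let $T=(mN)^3$ and $\rho=1/(8(mN)^2)$. Independently, each round is a \emph{probe} with probability $\rho$ and a \emph{check} otherwise. In a check, the agent is uniform among $(q,-1)$ and the agents $(a_U,+1)$ with $U\subseteq[m]$ and $|U|=s+1$. There are at most $mN$ such agents. They use orderly ties, and every $h_S$ is correct on them. In world $S$, the agent in a probe is $(a_S,-1)$ with probability $1/m$ and $(z,-1)$ otherwise. In the null world it is always $(z,-1)$.

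Call a classifier \emph{tame} if it labels all of $N_G^+[q]$ negative and closes at most $s$ channels of $[m]$. Otherwise call it \emph{wild}. A tame classifier is correct on all check agents, and a wild one errs on at least one. A tame classifier \emph{hits} $S$ if it closes all of $S$, so it hits at most one set. In world $S$, the expected excess loss over $h_S$ in one round is
\begin{itemize}
\item zero for a tame classifier that hits $S$;
\item $\rho/m$ for any other tame classifier;
\item at least $(1-\rho)/(mN)-\rho\ge1/(2mN)\ge\rho/m$ for a wild classifier.
\end{itemize}

\textbf{Tie-breaking in probes.}
Let $f$ be tame, and let $O$ be its set of open channels in $[m]$. In the null world, and in world $S$ when $f$ hits $S$, the agent at $z$ reports a uniform element of $O$. Otherwise, the agent at $a_S$ reports the smallest $i_0\in S\cap O$, and the agent at $z$ reports $i\in O$ with probability
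\[
\frac{1/|O|-\ind{i=i_0}/m}{1-1/m}.
\]
This is a distribution because $|O|\le m$, and it makes the report of a probe uniform on $O$. Under wild classifiers, ties are orderly.

So the one-round observation laws in the null world and in world $S$ are equal for a tame classifier that does not hit $S$. They are within total variation $\rho/m$ for one that hits $S$, and within $\rho$ for a wild one.

\textbf{The regret.}
Draw $S$ uniformly and run world $S$. Let $D$ be the learner's excess loss over $h_S$, and let $\omega$ be the expected number of rounds with a wild classifier. If $\rho\omega\ge1/8$, then $\E D\ge\omega/(2mN)\ge mN/2$.

Suppose instead that $\rho\omega<1/8$. Couple world $S$ with the null world optimally in each round, for as long as they agree. They first disagree in a wild round with probability at most $\rho\omega$. The null run is independent of $S$, so it hits $S$ in at most $T/N$ rounds in expectation. The runs thus first disagree in a round that hits $S$ with probability at most $(\rho/m)(T/N)=1/8$. So they agree throughout with probability at least $3/4$. The expected number of rounds that hit $S$ in world $S$ is then at most $T/N+T/4\le T/2$, and
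\[
\E D\ge\frac T2\cdot\frac\rho m=\frac N{16}.
\]

In both cases $\E D\ge N/16$. The hypothesis $h_S$ errs only in probes, whose expected number is $mN/8$. The event that there are more than $mN$ probes contributes at most $T2^{-mN}\le N/32$ to $\E D$. Hence some $S$ and some sequence of agents with $\OPT\le mN$ give $\E[\regret]\ge N/32$ under the tie-breaking above. Choosing $m$ as in \eqref{eq:N} proves the regret bound.

Finally, if $\sdim(\cH,G)$ were smaller than $s$, this bound would contradict Theorem~\ref{thm:upper} for large $L$. Here we use that $\sdim(\cH,G)\ge\ldim(\wt\cH)=1$. So $\sdim(\cH,G)=s$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:unknown}}\label{app:unknown}

\subsection{Proof of Theorem~\ref{thm:unknown}(a)}

\begin{proof}
Let $\Alg$ be a deterministic learner with realizable mistake bound $s$. We modify Algorithm~\ref{alg:tree} as follows. A node $u$ holds a sequence of observations, empty at the root. Its classifier $g_u$ is the output of $\Alg$ after that history, or an arbitrary classifier if $\Alg$ is undefined there. When a node of depth less than $s$ branches, it creates a child by appending $o_t$ to its sequence. Nodes of depth $s$ are terminal and create nothing. There are no candidates, so the algorithm never uses the graph. We set $R=M^{(s+1)/(s+2)}$.

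Since the sequence of agents is fixed, we can fix an optimal pair $(h^\star,G^\star)$ in advance. Let $e_t$ indicate that round $t$ is not clean for this pair. We check that Lemma~\ref{lem:phase} holds with $s+1$ in place of $s$ and $\sum_{i\le t}e_i$ in place of $L_t(h)$.

The proof of Lemma~\ref{lem:round} applies with $k=Q=n_u=0$, and then uses nothing about the graph or the version spaces. In Step 1, we use the single sequence $(e_t)$ in place of the predictors of Proposition~\ref{prop:cover}.

In Step 2, the pointer moves to the child created at the first branching in a clean round. If it is at depth $j$, the history of its node is an interaction of $\Alg$ with $j$ agents from clean rounds, and $\Alg$ erred on all of them. This interaction is realizable by $(h^\star,G^\star)$. So if the pointer reaches depth $s$, its node never errs in a clean round, and process (v) for that node is never set to zero. Hence \eqref{eq:W} holds.

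Steps 3 and 4 use only Step 1, \eqref{eq:W}, and the fact that nodes have depth at most $(s+1)-1$. They are unchanged.

In phase $0$ we run $\Alg$, feeding it only the rounds in which it errs, and restart it after every $s+1$ mistakes. Each completed run contains a round that is not clean, so this phase has at most $(s+1)\OPT+s$ mistakes. The proof of Theorem~\ref{thm:upper} now applies, with $s+1$ in place of $s$ in the definitions of $\alpha$, $\phi$ and $M_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}(b)}

\begin{proof}
\textbf{The instance.}
The feature space consists of the channels, $\star$, and vertices $\xi_1,\xi_2,\dots$. Let $\cH$ be the class of Appendix~\ref{app:lower}, and let $\cG$ contain all graphs of out-degree at most $s+1$. We saw that $\cM(\cH,\cG)\le s$, and the graph without edges gives equality. The agent of round $t$ will have original features $\xi_t$. So any choice of at most $s+1$ out-neighbors for each agent is consistent with a single graph in $\cG$. In particular, $\OPT$ is at most the number of mistakes of any $h_S$.

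\textbf{The worlds.}
In the null world, the label and the out-neighbors of the agent are uniform on the following list of $n=4m+2N$ entries:
\begin{itemize}
\item for each $i\in[m]$, one negative agent with out-neighbor $i$;
\item for each $s$-subset $U\subseteq[m]$, two positive agents with out-neighbors $U$;
\item $m$ positive agents with out-neighbor $\star$;
\item $m$ positive agents and $m$ negative agents with no out-neighbors.
\end{itemize}
In world $S$, the two entries for $U=S$ have out-neighbors $S\cup\{\star\}$ instead. There $h_S$ errs on exactly $2m-s$ entries, which gives condition (2) of Lemma~\ref{lem:hidden}. Take $B=\lfloor mN/256\rfloor$. Then $B\ge\max\{4,mN/512\}$ and $n\le6N\le160B$.

\textbf{Testing is costly.}
Say that $f_t$ tests $U$ if it labels $\xi_t$ negative and closes all of $U$. If $f_t(\xi_t)=+1$, then $f_t$ tests nothing and errs on $2m$ entries, an excess of $s\ge1$. Otherwise, let $V$ be its set of closed channels in $[m]$. It errs on at least $(m-|V|)+m+2(\tau_t-\ind{f_t\text{ tests }S})$ entries, so \eqref{eq:excess} applies. This gives condition (1).

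\textbf{Each test reveals little.}
If $f_t(\xi_t)=+1$, every agent stays at $\xi_t$. So under orderly ties, the observation laws in the null world and in world $S$ differ only if $f_t$ tests $S$ and labels $\star$ positive. In that case, probability $2/n$ moves from the observation $(\xi_t,+1)$ to $(\star,+1)$. Both observations have probability at least $m/n$ in both worlds. The Kullback--Leibler divergence of the round is at most the $\chi^2$-divergence, which is at most
\[
2\cdot\frac{(2/n)^2}{m/n}=\frac8{mn}.
\]
By the chain rule, $\mathsf{KL}(P_0\,\|\,P_S)\le8\,\E_0Y_S/m$. Pinsker's inequality, Jensen's inequality and \eqref{eq:Y} give
\[
\frac1N\sum_S\TV(P_0,P_S)\le\sqrt{\frac{4(B+1)}{mN}}\le\sqrt{\frac5{256}}<\frac3{16}.
\]
This gives condition (3).

\textbf{Choosing $m$.}
Lemma~\ref{lem:hidden} gives a fixed sequence with $\OPT\le m^2N$ and $\E[\regret]\ge mN/2048$. For large $L$, take the largest $m$ with $m^2\binom ms\le L$. Then $L<3m^2N$. Since $mN\ge m^{s+1}/s^s$, we have $m\le s(mN)^{1/(s+1)}$. Therefore
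\[
mN\ge\Big(\frac L{3s}\Big)^{(s+1)/(s+2)}\ge\frac{L^{(s+1)/(s+2)}}{3s},
\]
which completes the proof.
\end{proof}

\end{document}
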